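# Histogram Homotopy: ProxQuant Attains the Exact Minimax Cost of Quantizing Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

ProxQuant quantizes a trained model by taking prox-gradient steps while a regularizer is slowly deformed. Its convergence theory concerns stationary points. It leaves open how good the quantized model is, and which regularizer one should use.

We answer both questions in high dimension. We consider smooth, possibly nonconvex losses in $d$ variables whose Hessian is everywhere bounded above by a randomly oriented matrix, apart from $o(d)$ outlier directions. For every spectrum of that matrix, every finite set of levels and every histogram of the warm start, we determine the worst-case increase in loss per weight. It is the value of a one-dimensional stochastic control problem. ProxQuant attains this value with a number of gradient evaluations independent of $d$, if a little noise is added and the regularizer steers the *histogram* of the weights along a suitable path. The matching lower bound holds for every algorithm, with no restriction on computation or on access to the loss. The original W-shaped regularizers miss the optimum by order $d$, even on a rank-one quadratic.

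## 1 Introduction

Quantization replaces a trained parameter vector $w\in\mathbb R^d$ by a vector whose entries lie in a small set $Q$, while keeping a loss $L$ low. Bai, Wang and Liberty [BWL19] proposed to do this with the iteration

$$\theta\leftarrow \operatorname{prox}_{\eta R_t}\big(\theta-\eta\nabla L(\theta)\big),$$

where $R_t$ is a growing multiple of the distance to $Q^d$. They called the method ProxQuant. They wanted a homotopy that ends at exactly quantized weights without settling on a poor quantized model.

Their convergence theorem fixes the regularizer and proves stationarity. For a large penalty, however, there is a stationary point near every vector in $Q^d$, including the worst one. So any guarantee on the final loss has to come from the homotopy itself.

This paper gives such a guarantee and shows that it cannot be improved. Our contributions are the following.

- We introduce a homotopy that penalizes the distance between the histogram of the weights and a moving target histogram (Section 3).
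- We prove that ProxQuant with this homotopy raises the loss by at most $d(\mathcal E+\varepsilon)$, where $\mathcal E$ is the value of a control problem for a single scalar martingale. No convexity is needed, and the number of steps does not depend on $d$. After a random rotation of the parameters, the result applies to any smooth loss whose Hessian eigenvalues obey a given bound (Section 4.1).
- We construct a loss in the same class on which *every* quantized vector costs at least $d(\mathcal E-\varepsilon)$. Thus $\mathcal E$ is the exact minimax cost, and in the worst case prox-gradient steps are as good as exhaustive search (Section 4.2).
- We show that the regularizers of [BWL19] fail on a rank-one quadratic, for every schedule of strengths (Section 4.3).

### 1.1 Prior work

**Methodologies.** BinaryConnect [CBD15] evaluates gradients at quantized points. BinaryRelax [YZL+18], ProxQuant [BWL19], ProxConnect [DYS+21] and PARQ [JML+25] use soft quantizers that harden during training. Sun and Sun [SS18] regularize the histogram of the weights toward a fixed target. Among post-training methods, GPTQ [FAHA23] rounds against a quadratic proxy of the loss, and QuIP [CCKD23] first rotates the parameters at random.

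**Theories.** Li et al. [LDX+17] bound the loss of the averaged latent weights of BinaryConnect on convex problems. Eamaz [Eam26] bounds the average loss of the deployed weights by a multiple of the squared grid spacing, for a trained last layer and for wide networks. Ma and Xiao [MX25] study critical points and statistical properties of piecewise-affine regularizers. The rounding in [CCKD23] is optimal for the quadratic proxy within a class of linear-feedback rules. DiscQuant [CBH+25] uses discrepancy theory when the gradients are approximately low rank. To our knowledge, no earlier result determines the exact cost of quantization for nonconvex losses with a general curvature spectrum, or shows that a training method attains it.

**Principled methods.** The closest ideas come from spin glasses.

- Subag [Sub21] optimizes by following extreme eigenvectors of the Hessian.
- Montanari [Mon19] and El Alaoui, Montanari and Sellke [EMS21] use message passing. For a semicircular spectrum, our control problem reduces to the one in [EMS21].
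- Jekel, Sandhu and Shi [JSS24] analyze Hessian ascent with a potential for the Sherrington–Kirkpatrick model. From them we take the idea of applying free probability uniformly over diagonal perturbations of the Hessian.

These works treat specific Gaussian objectives with purpose-built iterations. Where those iterations miss the true optimum, the matching lower bounds restrict the algorithm, for instance to a stable one [HS21]. Our lower bound is of a different kind: the loss is worst case and the algorithm is unrestricted.

We also use two general ideas: escaping saddle points by perturbed gradient descent [JGN+17], and certifying the value of a control problem by smooth subsolutions [Vin93].

## 2 Preliminaries

Fix a finite set $Q\subset[-1,1]$ containing $\pm1$, and let $\mathsf q$ round each coordinate to a nearest level. The histogram of $\theta\in\mathbb R^d$ is $\mu_\theta=\frac1d\sum_i\delta_{\theta_i}$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $W_2$ for the Wasserstein distance. The *$d$ quantiles* of a distribution are its quantiles at levels $(i-\frac12)/d$. As usual, $\operatorname{prox}_g(x)=\arg\min_y\{\frac12|y-x|^2+g(y)\}$.

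### 2.1 Losses with bulk and outlier curvature

A function $L\in C^2(\mathbb R^d)$ is **$B$-regular** if, for all $\theta,\theta'$,

$$|\nabla L(0)|\le B\sqrt d,\qquad \|\nabla^2L(\theta)\|\le B,\qquad \|\nabla^2L(\theta)-\nabla^2L(\theta')\|_F\le B|\theta-\theta'|.$$

In this scaling the loss varies by $O(d)$ over the cube. An example is $\sum_j\ell_j((X\theta)_j)$ with $O(d)$ terms, bounded $\|X\|$, and functions $\ell_j$ with three bounded derivatives.

For symmetric matrices, write $M_1\preceq_r M_2$ if $M_2-M_1$ has at most $r$ negative eigenvalues. Define

$$\mathcal L(H,B,r)=\{L\ \text{$B$-regular}:\ \nabla^2L(\theta)\preceq_r H\text{ for all }\theta\}.$$

The $r$ exceptional directions may depend on $\theta$. The definition is motivated by the bulk-plus-outliers spectra observed in neural networks [SEG+17].

Fix a compactly supported probability measure $\nu$ on $\mathbb R$. Let $\Lambda_d$ be the diagonal matrix of its $d$ quantiles, let $O$ be a Haar orthogonal matrix, and set $H_d=O^\top\Lambda_dO$.

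### 2.2 Rounding as a control problem

For a probability measure $\varrho$ and $z<\min\operatorname{supp}\varrho$, let $G_\varrho(z)=\int(x-z)^{-1}d\varrho(x)$. Define

$$\kappa(\alpha)=\sup_{z<\min\operatorname{supp}\nu}\Big\{z+\frac{1-\alpha}{G_\nu(z)}\Big\},\qquad 0\le\alpha\le1. \tag{1}$$

This function is nonincreasing, from the mean of $\nu$ at $\alpha=0$ to $\min\operatorname{supp}\nu$ at $\alpha=1$. It is a finite supremum of affine functions on an interval, hence continuous. Informally, $\kappa(\alpha)$ is the smallest curvature available when a fraction $\alpha$ of the weights is free to move.

Let $\mu$ be a probability measure on $[-1,1]$. A **rounding martingale** from $\mu$ is a process $X_t=X_0+\int_0^t\sigma_u\,dW_u$, on any filtered probability space, such that $X_0\sim\mu$, $X_t\in[-1,1]$ and $X_\infty\in Q$. Here $W$ is a Brownian motion and $\sigma\ge0$ is progressively measurable. Set

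$$J(\sigma)=\frac12\int_0^\infty \mathbb E[\sigma_t^2]\;\kappa\Big(\frac{(\mathbb E\sigma_t)^2}{\mathbb E[\sigma_t^2]}\Big)\,dt,\qquad \mathcal E(\mu)=\inf J(\sigma). \tag{2}$$

The infimum is over rounding martingales from $\mu$, and the integrand is zero when $\sigma_t=0$ almost surely. Variance is cheapest when all weights share it equally. This sharing becomes impossible as weights reach their final levels.

### 2.3 Hellinger affinity

For finite measures, let $\operatorname{Aff}(\mu,m)=\int\sqrt{d\mu\,dm}$. The affinity is monotone in each argument. It does not decrease when the same Markov kernel is applied to both arguments. For probability measures, changing one argument by $\delta$ in $L^1$ changes it by at most $\sqrt\delta$.

If $X\sim\mu$ and $m(\cdot)=\mathbb E[\sigma^2;X\in\cdot]/\mathbb E\sigma^2$, then Jensen's inequality gives

$$\operatorname{Aff}(\mu,m)^2\ge(\mathbb E\sigma)^2/\mathbb E\sigma^2, \tag{3}$$

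with equality when $\sigma\ge0$ is a function of $X$. For a probability vector $m\in\mathbb R^d$, let $\alpha(m)=\frac1d(\sum_i\sqrt{m_i})^2$. This is its squared affinity with the uniform vector.

## 3 Quantized training via histogram regularization

The method uses a path of densities $(p_t)_{0\le t\le T}$ and regularizers $R_t$, both defined below.

> **Algorithm 1** (ProxQuant with histogram homotopy)
>
> **Require:** warm start $w$, number of stages $N$, steps per stage $k$, step size $\eta$, noise level $s$.
>
> 1. Let $\theta_0$ consist of the $d$ quantiles of $p_0$, arranged in the same order as the entries of $w$.
> 2. For $n=1,\dots,N$:
>    - Set $x\leftarrow\theta_{n-1}+sZ_n$, with a fresh $Z_n\sim\mathcal N(0,I_d)$.
>    - Repeat $k$ times: $x\leftarrow\operatorname{prox}_{\eta R_{nT/N}}(x-\eta\nabla L(x))$.
>    - Set $\theta_n\leftarrow x$.
> 3. Return $\hat\theta=\mathsf q(\theta_N)$.

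### 3.1 Regularization toward a histogram

Let $\zeta$ be the $C^2$ function that vanishes on $[-2,2]$ and satisfies $\zeta''(x)=\min\{1,(|x|-2)_+\}$. For constants $\lambda,K>0$, define

$$S_t(\theta)=\sum_{n\ge1}\frac1{n^4}\Big|\int e^{\mathrm inx}\,d(\mu_\theta-p_t)\Big|^2,\qquad P_t(\theta)=S_t(\theta)+\int\zeta\,d\mu_\theta,$$

$$R_t=d\,\lambda_tP_t,\qquad \lambda_t=\lambda e^{-Kt}. \tag{4}$$

The term $S_t$ is a squared kernel distance between histograms. The term with $\zeta$ only keeps the weights from drifting away.

The kernel $\sum_n n^{-4}\cos nx$ is piecewise quartic, so $\nabla R_t$ can be computed by sorting and prefix sums. At our step size, the prox is the fixed point of a contraction. The proofs also allow a plain gradient step on $R_t$ in place of the prox.

### 3.2 Homotopy method for the target histogram

The target follows a smoothed, nearly optimal rounding martingale.

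**Lemma 1 (Schedule).** *For every $\mu$ and $\varepsilon>0$ there are $T\le1$, $A<\infty$, probability densities $p_t$ on $[-2,2]$, and smooth functions $a_t\ge0$ supported in $[-\frac32,\frac32]$, measurable in $t\in[0,T]$, such that:*

1. *$p_t=p_0+\frac12\int_0^t(a_up_u)''\,du$ and $\int a_tp_t=1$. The functions $a_t$ and $a_tp_t$ have $C^2$ norm at most $A$.*
2. *$W_2(p_0,\mu)\le\varepsilon$ and $\int\operatorname{dist}(x,Q)^2p_T(x)\,dx\le\varepsilon^2$.*
3. *With $c_t=\frac12\kappa\big((\int\sqrt{a_t}\,p_t)^2\big)$, we have $\int_0^Tc_t\,dt\le\mathcal E(\mu)+\varepsilon$.*

The proof is in Appendix A.2. The schedule is a one-dimensional object that depends only on $(\nu,Q,\mu,\varepsilon)$.

## 4 Theoretical analysis

Section 4.1 bounds the loss of Algorithm 1, Section 4.2 gives the matching lower bound, and Section 4.3 treats the original regularizers. The proofs are in Appendix C.

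### 4.1 A loss guarantee for ProxQuant

**Theorem 2 (Upper bound).** *Fix $\nu,Q,\mu,B$ and $\varepsilon>0$. There are $\gamma>0$ and parameters of Algorithm 1, all independent of $d$, with the following property for large $d$. In each of the two cases below, with probability at least $1-e^{-\gamma d^2}$ over $O$,*

$$\mathbb E\,L(\hat\theta)\le L(w)+d\,(\mathcal E(\mu)+\varepsilon)$$

*for every $w\in[-1,1]^d$ with $W_2(\mu_w,\mu)\le\gamma$. The expectation is over the noise of the algorithm.*

*(a) The bound holds simultaneously for all $L\in\mathcal L(H_d,B,\gamma d)$.*

*(b) The bound holds for $L(\theta)=L_0(O\theta)$, where $L_0$ is any fixed $B$-regular loss such that, for every $x$, we have $\nabla^2L_0(x)\preceq_{\gamma d}V_x^\top\Lambda_dV_x$ for some orthogonal $V_x$.*

**Remark.** Case (b) restricts only the eigenvalues of the Hessian, so its eigenvectors may vary from point to point. There $w$ is the warm start in the rotated coordinates, clipped to the range of the levels. In both cases the algorithm uses $Nk$ gradients and no Hessian.

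**Remark.** The proof does not track the distribution of the iterates. It shows that at *every* point one of two things happens. Either moving the target raises $L+R_t$ at a rate of at most about $dc_t$, or $L+R_t$ has linearly many directions of negative curvature. In the second case the noisy steps gain more than the move costs.

The following estimates help in reading the value $\mathcal E$. Let $q_-(x)\le x\le q_+(x)$ be the levels adjacent to $x$. Let $v(\mu)=\int(x-q_-)(q_+-x)\,d\mu$, and let $\Delta$ be the largest gap between consecutive levels.

**Proposition 3.** *We have $\mathcal E(\mu)\le\frac12\kappa(0)v(\mu)$, and the inequality is strict if $v(\mu)>0$ and $\nu$ is not a point mass. Also*

$$\mathcal E(\mu)\le\Delta^2\int_0^1\kappa(\alpha)_+\,d\alpha.$$

*In particular, if $\nu$ is supported on $[0,\infty)$, then $\mathcal E(\mu)\le\Delta^2\kappa(0)\,\nu((0,\infty))$.*

The quantity $\frac12\kappa(0)v(\mu)$ is the cost per weight of independent stochastic rounding on a quadratic with Hessian $H_d$. So when the Hessian has low rank, Algorithm 1 improves on stochastic rounding by an unbounded factor.

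### 4.2 A matching lower bound for all algorithms

**Theorem 4 (Lower bound).** *Fix $\nu,Q$ and $\varepsilon>0$. There are constants $B,r$ and deterministic losses $L_d$ such that*

$$\min_{x\in Q^d}L_d(x)\ge L_d(w)+d\,(\mathcal E(\mu_w)-\varepsilon)\qquad\text{for all }w\in[-1,1]^d,$$

*and, for large $d$, $L_d\in\mathcal L(H_d,B,r)$ with probability at least $1-e^{-d}$.*

Theorems 2 and 4 and the Borel–Cantelli lemma give the main result.

**Corollary 5 (Exact minimax cost).** *Let $w_d\in[-1,1]^d$ with $\mu_{w_d}\to\mu$, and let $r_d\to\infty$ with $r_d=o(d)$. For every $\varepsilon>0$ and every sufficiently large $B$, Algorithm 1 can be tuned so that, almost surely for all large $d$,*

$$\mathcal E(\mu)-\varepsilon\ \le\ \sup_L\frac{\min_{Q^d}L-L(w_d)}d\ \le\ \sup_L\frac{\mathbb E\,L(\hat\theta)-L(w_d)}d\ \le\ \mathcal E(\mu)+\varepsilon,$$

*where both suprema are over $\mathcal L(H_d,B,r_d)$.*

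**Remark.** The hard loss is a smoothed version of $-d\,\mathcal E(\mu_\theta)$. The dynamic programming inequality for $\mathcal E$ turns out to be the condition that places its Hessian below $H_d$, up to a bounded number of directions. This loss is nonconvex in general. The corollary is a statement about the class, and a particular loss, such as a fixed quadratic, may admit a better quantization.

### 4.3 Suboptimality of the W-shaped regularizers

**Proposition 6.** *Let $Q=\{\pm1\}$, $w\in[0.4,0.6]^d$ and $L(\theta)=\frac1{2d}\big(\sum_i(\theta_i-w_i)\big)^2$. Then $L\in\mathcal L(0,1,1)$, a class for which $\mathcal E=0$. Run the ProxQuant of [BWL19] from $w$ with batch gradients, either the $L_1$ or the squared $L_2$ regularizer, step sizes at most $1$, and arbitrary strengths. Then every iterate satisfies $L(\mathsf q(\theta))\ge L(w)+0.08\,d$.*

## 5 Conclusion

With a regularizer that anneals the histogram of the weights, ProxQuant attains the exact worst-case cost of quantization over a large class of nonconvex losses. The results are asymptotic in $d$. We have not optimized the dependence of the step count on $\varepsilon$, and we report no experiments. Natural next questions are whether fast structured rotations can replace the Haar rotation, and what the exact cost is when the losses are required to be convex.

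## References

- [AGZ10] G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices.* Cambridge, 2010.
- [BWL19] Y. Bai, Y.-X. Wang, E. Liberty. ProxQuant: Quantized neural networks via proximal operators. arXiv:1810.00861.
- [CBD15] M. Courbariaux, Y. Bengio, J.-P. David. BinaryConnect. NeurIPS 2015.
- [CBH+25] J. Chee et al. DiscQuant. arXiv:2501.06417.
- [CCKD23] J. Chee, Y. Cai, V. Kuleshov, C. De Sa. QuIP. NeurIPS 2023.
- [CŚ06] B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 2006.
- [DYS+21] T. Dockhorn et al. Demystifying and generalizing BinaryConnect. arXiv:2110.13220.
- [Eam26] A. Eamaz. What does straight-through SGD converge to? arXiv:2612.41547.
- [EMS21] A. El Alaoui, A. Montanari, M. Sellke. Optimization of mean-field spin glasses. arXiv:2001.00904.
- [FAHA23] E. Frantar, S. Ashkboos, T. Hoefler, D. Alistarh. GPTQ. ICLR 2023.
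- [Fig08] A. Figalli. Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. *J. Funct. Anal.*, 2008.
- [GM05] A. Guionnet, M. Maïda. A Fourier view on the R-transform and related asymptotics of spherical integrals. *J. Funct. Anal.*, 2005.
- [GM20] A. Guionnet, M. Maïda. Large deviations for the largest eigenvalue of the sum of two random matrices. 2020.
- [HS21] B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847.
- [JGN+17] C. Jin et al. How to escape saddle points efficiently. ICML 2017.
- [JML+25] L. Jin et al. PARQ. arXiv:2503.15748.
- [JSS24] D. Jekel, J. S. Sandhu, J. Shi. Potential Hessian ascent: The Sherrington–Kirkpatrick model. arXiv:2408.02360.
- [LDX+17] H. Li et al. Training quantized nets: A deeper understanding. NeurIPS 2017.
- [Mon19] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. FOCS 2019.
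- [MX25] J. Ma, L. Xiao. Quantization through piecewise-affine regularization. arXiv:2508.11112.
- [SEG+17] L. Sagun et al. Empirical analysis of the Hessian of over-parametrized neural networks. 2017.
- [SS18] J. Sun, X. Sun. Adversarial probabilistic regularization. Draft, 2018, as cited in [BWL19].
- [Sub21] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.
- [Vin93] R. Vinter. Convex duality and nonlinear optimal control. *SIAM J. Control Optim.*, 1993.
- [YZL+18] P. Yin et al. BinaryRelax. *SIAM J. Imaging Sci.*, 2018.

## A Additional results on regularization

### A.1 Continuity of the value

**Lemma 7.** *$\mathcal E$ is uniformly continuous in $W_2$, and $\mathcal E(\mu)\le0$ if $\mu(Q)=1$.*

*Proof.* For the second claim take $\sigma=0$.

The integrand in (2) is a continuous, 2-homogeneous function of $(\|\sigma_t\|_{L^1},\|\sigma_t\|_{L^2})$. So for every $\varepsilon>0$ there is $C_\varepsilon$ such that, in the norm of $L^2(dt\times\mathbb P)$,

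$$|J(\sigma)-J(\sigma')|\le\varepsilon(\|\sigma\|^2+\|\sigma'\|^2)+C_\varepsilon\|\sigma-\sigma'\|^2.$$

Every rounding martingale has $\|\sigma\|\le1$. Let $X$ be one from $\mu$, and let $W_2(\mu,\mu')=\delta>0$. It suffices to build one from $\mu'$ with $\|\sigma-\sigma'\|\to0$ uniformly as $\delta\to0$.

Enlarge the initial $\sigma$-field to carry $Y_0\sim\mu'$ optimally coupled to $X_0$. Put $Y=X+Y_0-X_0$, and let $\tau$ be the first time at which $|Y|=1$. The variable $U=Y_\tau(Y_\infty-Y_\tau)1_{\tau<\infty}$ has mean zero and satisfies $U\le|Y_0-X_0|$ and $|U|\le4$. Therefore

$$\mathbb E\int_\tau^\infty\sigma_t^2\,dt=\mathbb EU^2\le8\,\mathbb EU_+\le8\delta.$$

Choose $t_0$ with $\mathbb E\int_{t_0}^\infty\sigma_t^2\,dt\le\delta^2$. Follow $Y_{t\wedge\tau}$ until time $t_0$, and then run a standard Brownian motion until it hits $Q$. The expected duration of this last phase is at most $2\,\mathbb E|Y_{t_0\wedge\tau}-X_\infty|=O(\sqrt\delta)$. Hence $\|\sigma-\sigma'\|^2=O(\sqrt\delta)$. ∎

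### A.2 Proof of Lemma 1

Take a rounding martingale with $J(\sigma)\le\mathcal E(\mu)+\varepsilon/2$. Use the deterministic clock $u=\mathbb E\int_0^t\sigma^2$, which ranges over some $[0,T']$ with $T'\le1$. At clock time $u$, let $\mu_u$ be the law of $X$, and let $m_u$ be its $\sigma^2$-weighted law as in (3). The latter is defined for almost every $u$; set $m_u=\delta_0$ elsewhere.

Itô's formula gives $\mu_u=\mu+\frac12\int_0^um_{u'}''\,du'$ in the sense of distributions. Also $\mu_{T'}(Q)=1$. By (3) and the monotonicity of $\kappa$,

$$\frac12\int_0^{T'}\kappa(\operatorname{Aff}(\mu_u,m_u)^2)\,du\le J(\sigma).$$

Let $\rho$ be a smooth density supported in $[-b,b]$, where $0<b\le\frac12$. For $t=(1-b)u$, set

$$p_t=(1-b)\,\mu_u*\rho+\tfrac b4\,1_{[-2,2]},\qquad a_t=\frac{m_u*\rho}{p_t},\qquad T=(1-b)T'.$$

Property 1 holds because $p_t$ is smooth on $(-2,2)$ and at least $b/4$ there. Moreover,

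$$\int\sqrt{a_t}\,p_t=\operatorname{Aff}(p_t,m_u*\rho)\ge\sqrt{1-b}\,\operatorname{Aff}(\mu_u,m_u).$$

Since $\kappa$ is nonincreasing and uniformly continuous, properties 2 and 3 hold for small $b$. ∎

### A.3 Derivatives of the regularizer

Let $\psi(x)=\sum_{n\ge1}n^{-2}\cos nx$, which equals $\frac{\pi^2}6-\frac{\pi|x|}2+\frac{x^2}4$ on $[-\pi,\pi]$. For given $\theta$ and $t$, put

$$h(x)=-2\int\psi(x-y)\,d(\mu_\theta-p_t)(y).$$

Then $|h|\le7$. Differentiating the series for $S_t$ term by term gives

$$\nabla^2R_t(\theta)=D+\lambda_t\Gamma,\qquad D=\lambda_t\operatorname{diag}\big((h+\zeta'')(\theta_i)\big),\qquad \Gamma_{ij}=\tfrac2d\psi(\theta_i-\theta_j). \tag{5}$$

The matrix $\Gamma$ is positive semidefinite with trace $\pi^2/3\le4$. Since $\psi$ and $\zeta''$ are bounded and Lipschitz, $R_t$ is $C\lambda$-regular for an absolute constant $C$. Since $\partial_tp_t$ is bounded, $\nabla^2R_t(\theta)$ is Lipschitz in $t$ in operator norm, uniformly in $\theta$ and $d$.

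From now on, extend $a_t$ from $[-\pi,\pi]$ with period $2\pi$.

**Lemma 8.** *(i) For every $\theta$ and almost every $t$, we have $|\partial_tP_t(\theta)|\le4$ and*

$$\partial_tP_t(\theta)+\frac12\int(h+\zeta'')\,a_t\,d\mu_\theta\le\frac A2P_t(\theta). \tag{6}$$

*(ii) $W_2(\mu_\theta,p_t)\to0$ as $P_t(\theta)\to0$, uniformly in $d$, $t$ and $\theta$.*

*Proof.* (i) By Lemma 1, $\partial_t\int e^{\mathrm inx}p_t=-\frac{n^2}2\int e^{\mathrm inx}a_tp_t$. Hence $\partial_tP_t=-\frac12\int h\,a_tp_t$, which has absolute value at most 4.

On the circle $\mathbb R/2\pi\mathbb Z$ we have $\psi''=\frac12-\pi\delta_0$, so $h''=2\pi(\mu_\theta-p_t)$. Parseval's identity gives $\int h^2=4\pi S_t$. Integrating by parts on the circle,

$$\frac12\int h\,a_t\,d(\mu_\theta-p_t)=\frac1{4\pi}\int a_th\,h''=\frac1{4\pi}\Big(\frac12\int a_t''h^2-\int a_t(h')^2\Big)\le\frac A2S_t.$$

The product $\zeta''a_t$ vanishes on $[-4,4]$, and $\zeta\ge1\ge\zeta''$ outside this interval. So $\zeta''a_t\le A\zeta$, and (6) follows.

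(ii) Take any sequence along which $P_t(\theta)\to0$. Since $\int\zeta\,d\mu_\theta\to0$, the histograms have uniformly integrable second moments, and their limit points are supported in $[-2,2]$. Along a subsequence, both $\mu_\theta$ and $p_t$ converge in $W_2$. The two limits have the same Fourier coefficients and are supported inside $(-\pi,\pi)$, so they coincide. ∎

## B Random matrix estimates

We use three standard facts. Here $\boxplus$ denotes free additive convolution, under which $R$-transforms add.

**(F1)** [AGZ10, CŚ06]. If $D_d$ are uniformly bounded deterministic diagonal matrices whose spectral distributions tend to $\mu$, then the spectral distribution of $H_d+D_d$ tends to $\nu\boxplus\mu$ almost surely.

**(F2)** [AGZ10, §4.4]. A function on $SO(d)$ that is 1-Lipschitz in Frobenius norm deviates from its mean or median by more than $x$ with probability at most $Ce^{-cdx^2}$. The law of $H_d$ is unchanged if $O$ is drawn from $SO(d)$.

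**(F3)** [GM05, Theorem 6]. For $g>0$ let $I_g(M)=\mathbb E_u\exp(-\frac{dg}2u^\top Mu)$, with $u$ uniform on the unit sphere. Suppose that $M_d$ are uniformly bounded symmetric matrices, their spectral distributions tend to $\varrho$, and $\lambda_{\min}(M_d)\to\ell$. Then

$$\frac2d\log I_g(M_d)\to\inf_{z<\ell}\Big\{-gz-\int\log(x-z)\,d\varrho(x)\Big\}-1-\log g. \tag{7}$$

### B.1 The edge of a free convolution

**Lemma 9.** *For compactly supported $\mu$, let $e(\mu)=\min\operatorname{supp}(\nu\boxplus\mu)$. For every probability measure $m\ll\mu$,*

$$e(\mu)\le\kappa(\operatorname{Aff}(\mu,m)^2)+\int x\,dm.$$

*If $\mu$ has finite support, then $e(\mu)$ is the minimum of the right side over $m$.*

*Proof.* Rounding $\nu$ or $\mu$ down to $\delta\mathbb Z$ changes $e$ by at most $\delta$, as one sees by realizing them as free operators. By (1), rounding $\nu$ changes $\kappa$ by at most $\delta$. Rounding $\mu$ and $m$ together can only increase their affinity. So it suffices to prove the equality when $\nu$ and $\mu$ both have finite support.

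For $\varrho=\sum_i\varrho_i\delta_{x_i}$ and $y>0$, let $\omega_\varrho(y)$ be the solution of $G_\varrho(\omega)=1/y$. It is analytic in $y$, and it is the smallest eigenvalue of $\operatorname{diag}(x_i)-y\sqrt\varrho\sqrt\varrho^{\,\top}$. Hence

$$\omega_\varrho(y)=\min_{m\ll\varrho}\Big\{\int x\,dm-y\operatorname{Aff}(\varrho,m)^2\Big\}, \tag{8}$$

which is concave in $y$. Put $z(y)=\omega_\nu(y)+\omega_\mu(y)+y$. Since $\omega_\varrho(y)+y$ is the $R$-transform of $\varrho$ at $-1/y$, we have

$$z\big(1/G_{\nu\boxplus\mu}(x)\big)=x \tag{9}$$

for very negative $x$. By analyticity, this holds for all $x<e=e(\mu)$.

Let $y_*\ge0$ be the limit of $1/G_{\nu\boxplus\mu}(x)$ as $x\uparrow e$. By (9), $z$ decreases on $(y_*,\infty)$ and tends to $e$ at $y_*$.

If $y_*>0$, then $z'(y_*)=0$. Otherwise the local inverse of $z$ would continue $G_{\nu\boxplus\mu}$ analytically through $e$, with real values on the real axis. Stieltjes inversion would then give $e\notin\operatorname{supp}(\nu\boxplus\mu)$, a contradiction. By concavity, $e=\sup_{y>0}z(y)$ whether or not $y_*=0$.

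Now insert (8) for $\omega_\mu$. The function $\operatorname{Aff}(\mu,m)^2$ is concave in $m$, so Sion's minimax theorem gives

$$e=\min_m\Big\{\int x\,dm+\sup_{y>0}\big[\omega_\nu(y)+(1-\operatorname{Aff}(\mu,m)^2)\,y\big]\Big\}.$$

By (1), the inner supremum is $\kappa(\operatorname{Aff}(\mu,m)^2)$. ∎

### B.2 Estimates uniform over diagonal matrices

For a diagonal matrix $D$ and a probability vector $m$, write

$$\ell(D,m)=\kappa(\alpha(m))+\sum_im_iD_{ii}.$$

**Lemma 10.** *For all $M\ge1$ and $\varepsilon>0$ there are $\delta,c>0$ such that, for large $d$, the following holds with probability at least $1-e^{-cd^2}$. Whenever $\|D\|\le M$ and $\max_im_i\le M/d$, the matrix $H_d+D$ has at least $\delta d$ eigenvalues below $\ell(D,m)+\varepsilon$.*

*Proof.* Fix $(D,m)$ and let $f(x)=\min\{1,(\ell(D,m)+\varepsilon/2-x)_+\}$. We claim that $\frac1d\mathbb E\operatorname{tr}f(H_d+D)\ge2\delta$ for some $\delta>0$, uniformly in $(D,m)$ and large $d$.

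If not, take a sequence along which this quantity tends to zero. We may assume that the empirical law of $(D_{ii},dm_i)$ converges to the law of a pair $(Y,U)$. Let $\mu$ be the law of $Y$. Then $\ell(D,m)$ tends to $\kappa((\mathbb E\sqrt U)^2)+\mathbb E[UY]$, which is at least $e(\mu)$ by (3) and Lemma 9. By (F1), the normalized trace has a positive limit, a contradiction.

The normalized trace is an $O(d^{-1/2})$-Lipschitz function of the rotation. By (F2), it is at least $\delta$ except with probability $e^{-\Omega(d^2)}$. Finally, take a union bound over a fine sup-norm net of the pairs $(D,dm)$. Such a net has $e^{O(d)}$ points, and the remaining slack $\varepsilon/2$ covers the pairs outside it. ∎

**Lemma 11.** *For all $M,\varepsilon>0$ there is $r$ such that, for large $d$, the following holds with probability at least $1-e^{-d}$. If $\|D\|\le M$ and $\ell(D,m)\ge0$ for every probability vector $m$, then $-D-\varepsilon I\preceq_rH_d$.*

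*Proof.* Let $\delta=\varepsilon/5$.

*Step 1: discretization.* Round the entries of $\Lambda_d$ and $D$ down to $\delta\mathbb Z$. This only lowers $H_d+D$. We may therefore assume that $\nu$ has finite support, that $D$ has entries in $\delta\mathbb Z$, and that $\ell(D,\cdot)\ge-2\delta$.

Fix a small $b>0$. Lower the first $\lceil bd\rceil$ entries of $D$ to $\min_iD_{ii}$. Then do the same to every entry whose value occurs fewer than $bd$ times. In the resulting matrix $D'\preceq D$, every value occurs at least $bd$ times. At most $b'd$ entries have changed, where $b'\to0$ as $b\to0$.

Given $m$, move its mass on the changed entries to an index at which $D$ is smallest, and call the result $m'$. Then

$$\sum_i m_i'D_{ii}=\sum_i m_iD'_{ii},\qquad \sqrt{\alpha(m)}\le\sqrt{\alpha(m')}+\sqrt{b'}.$$

Hence $\ell(D',\cdot)\ge-3\delta$ if $b$ is small. There are at most $C^d$ possible matrices $D'$, with $C$ depending only on $M$ and $\delta$.

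*Step 2: no outliers for a fixed $D'$.* We claim that $\mathbb P(H_d+D'\succeq-4\delta I)\ge\frac12$ for large $d$, uniformly in $D'$.

If not, take a sequence of counterexamples along which the set of values of $D'$ is fixed and their frequencies converge. Call the limiting distribution $\mu$. Then $\lambda_{\min}(D')=\min\operatorname{supp}\mu$. Lemma 9, applied to vectors $m$ that are constant on the level sets of $D'$, gives $e(\mu)\ge-3\delta$. It remains to show that $\liminf\lambda_{\min}(H_d+D')\ge e(\mu)$ almost surely. We follow the method of [GM20].

The expression in braces in (7) is strictly convex in $z$, with derivative $G_\varrho(z)-g$. When its minimum is interior, the right side of (7) equals $-\int_0^g(G_\varrho^{-1}(x)+1/x)\,dx$. For $\Lambda_d$ and $D'$ this is the case for every $g$, because $\nu$ and $\mu$ have atoms at their lower edges.

Rotation invariance gives $\mathbb E\,I_g(H_d+D')=I_g(\Lambda_d)I_g(D')$. Apply Markov's inequality, the Borel–Cantelli lemma and (9). Almost surely, for all rational $0<g<G_{\nu\boxplus\mu}(e(\mu)-)$,

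$$\limsup\frac2d\log I_g(H_d+D')\le-\int_0^g\big(G_{\nu\boxplus\mu}^{-1}(x)+1/x\big)\,dx.$$

Suppose $\lambda_{\min}(H_d+D')$ had a limit point $\ell<e(\mu)$. Choose such a $g$ with $g>G_{\nu\boxplus\mu}(\ell)$. The constraint $z<\ell$ in (7) then excludes a neighborhood of the minimizer. By (F1) and (F3), the limit along that subsequence would be strictly larger than the bound above. This proves the claim.

*Step 3: union bound.* Suppose $H_d+D'$ has more than $r$ eigenvalues below $-5\delta$. By the Hoffman–Wielandt inequality, the rotation is then at Frobenius distance at least $\delta\sqrt r/(2\|\Lambda_d\|)$ from the event in Step 2. By (F2) this has probability $O(e^{-c'rd})$, with $c'>0$ independent of $r$. For a large constant $r$, a union bound over $D'$ finishes the proof. ∎

## C Proofs of theoretical results

### C.1 Escaping saddle points in a bounded number of steps

**Lemma 12.** *Let $f,g$ be $\beta$-regular, $F=f+g$, $\eta=1/(2\beta)$ and $\Phi(x)=\operatorname{prox}_{\eta g}(x-\eta\nabla f(x))$. Let $x_j=\Phi^j(\theta+sZ)$ with $Z\sim\mathcal N(0,I_d)$.*

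*(i) For every $k$, $\mathbb EF(x_k)\le F(\theta)+\beta s^2d$.*

*(ii) For all $\delta,\varepsilon,C_0>0$ there are $k$ and $s_0>0$, depending only on $(\beta,\delta,\varepsilon,C_0)$, with the following property. If $\nabla^2F(\theta)$ has at least $\delta d$ eigenvalues at most $-\varepsilon$, and $s\le s_0$, then $\mathbb EF(x_k)\le F(\theta)-C_0s^2d$.*

*Proof.* The definition of the prox and the smoothness of $f$ give the usual descent inequality $F(\Phi x)\le F(x)-\frac\beta2|\Phi x-x|^2$. With $\Sigma=\sum_{j<k}|x_{j+1}-x_j|^2$, it follows that

$$\mathbb EF(x_k)\le F(\theta)+\beta s^2d-\tfrac\beta2\,\mathbb E\Sigma. \tag{10}$$

This proves (i).

For (ii), the map $\Phi$ is $C^1$, with Jacobian

$$\Phi'(x)=(I+\eta\nabla^2g(\Phi x))^{-1}(I-\eta\nabla^2f(x))$$

of norm at most 3. Let $\mathsf J$ be the same expression with both Hessians evaluated at $\theta$. Then $\mathsf J=I-\eta M^{-1}\nabla^2F(\theta)$, where $M=I+\eta\nabla^2g(\theta)$ lies between $\frac12I$ and $\frac32I$. By the min-max principle, $\mathsf J$ has at least $\delta d$ real eigenvalues that are at least $1+\varepsilon/(3\beta)$. The Frobenius norm dominates the $\ell_2$ norm of the eigenvalues, so

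$$\|\mathsf J^k-I\|_F\ge\sqrt d\,E_k,\qquad E_k=\sqrt\delta\,\big((1+\tfrac\varepsilon{3\beta})^k-1\big).$$

All of $x_0,\dots,x_k$ lie within $\mathsf r=s|Z|+\sqrt{k\Sigma}$ of $\theta$. Regularity gives $\|\Phi'(x_j)-\mathsf J\|_F\le4\mathsf r$ for $j<k$. Telescoping the product of Jacobians gives

$$\|(\Phi^k)'(x_0)-\mathsf J^k\|_F\le C_k\mathsf r,\qquad C_k=4k3^{k-1}.$$

Put $y=\sqrt{k\,\mathbb E\Sigma/d}$, so that $\mathbb E\mathsf r\le\sqrt d\,(s+y)$. By Cauchy–Schwarz, Bessel's inequality and Gaussian integration by parts,

$$\sqrt d\,y\ge\big(\mathbb E|x_k-x_0|^2\big)^{1/2}\ge\big\|\mathbb E[(x_k-x_0)Z^\top]\big\|_F=s\big\|\mathbb E(\Phi^k)'(x_0)-I\big\|_F\ge s\sqrt d\,\big(E_k-C_k(s+y)\big).$$

For $s\le s_0=1/C_k$ this gives $2y\ge s(E_k-1)$. Thus

$$\mathbb E\Sigma\ge s^2d\,\frac{(E_k-1)_+^2}{4k}.$$

The last factor tends to infinity with $k$, so (ii) follows from (10). ∎

### C.2 Proof of Theorem 2

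We prove the bound with $(9+15B)\varepsilon$ in place of $\varepsilon$, for $\varepsilon\le1$. Take the schedule from Lemma 1. Write $F_t=L+R_t$ and $\bar\kappa=\max|\kappa|$.

**Step 1: choice of $K$ and $\lambda$.** For given $\theta$ and $t$, put

$$v=\int a_t\,d\mu_\theta,\qquad m_i=\frac{a_t(\theta_i)}{d\,v},\qquad\text{so that}\qquad \alpha(m)=\frac1v\Big(\int\sqrt{a_t}\,d\mu_\theta\Big)^2.$$

By Lemma 8(ii) and the uniform Lipschitz bound on $a_t$, there is $P_*>0$ such that $P_t(\theta)<P_*$ implies

$$W_2(\mu_\theta,p_t)\le\varepsilon,\qquad|\theta|\le3\sqrt d,\qquad\tfrac12\le v\le2,\qquad\tfrac v2\kappa(\alpha(m))\le c_t+\varepsilon. \tag{11}$$

Set $K=\max\{A/2,\,5/P_*\}$.

Let $y=|\theta-\mathsf q(\theta)|/\sqrt d$. Regularity gives $L(\mathsf q(\theta))\le L(\theta)+dB(2y+y^2/2)$. If $P_T(\theta)<P_*$, then $y\le2\varepsilon$ by (11) and Lemma 1. Otherwise, since $\zeta$ grows quadratically,

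$$2y+y^2/2\le C(1+P_T(\theta))\le C(1+1/P_*)P_T(\theta)$$

for an absolute constant $C$. We can therefore choose $\lambda$ so large that $\lambda_T\ge\bar\kappa$ and

$$L(\mathsf q(\theta))\le F_T(\theta)+6B\varepsilon d\qquad\text{for all }\theta. \tag{12}$$

**Step 2: the good event.** Let $M=\max\{1,8\lambda,2A\}$, and take $\delta$ from Lemma 10. For small $\gamma$, the following holds with the probability stated in the theorem.

> (∗) If $|\theta|\le3\sqrt d$, $\|D\|\le M$ and $\max_im_i\le M/d$, then $\nabla^2L(\theta)+D$ has at least $\delta d/2$ eigenvalues at most $\ell(D,m)+2\varepsilon$.

In case (a), this follows from Lemma 10 and interlacing, once $\gamma\le\delta/4$.

In case (b), take a $b\sqrt d$-net of the ball of radius $3\sqrt d$. It has $e^{O(d)}$ points. For each net point $x$, the matrix $(V_xO)^\top\Lambda_d(V_xO)$ is distributed as $H_d$. A union bound applies Lemma 10 to all these matrices at once. For general $\theta$, choose a net point $x$ nearest to $O\theta$. Then $\nabla^2L(\theta)-O^\top\nabla^2L_0(x)O$ has Frobenius norm at most $Bb\sqrt d$. So it has at most $B^2b^2d/\varepsilon^2$ eigenvalues above $\varepsilon$, which is at most $\delta d/4$ for small $b$. This gives (∗).

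**Step 3: a pointwise dichotomy.** We claim that for large $d$, every $\theta$ and almost every $t$, one of the following holds:

- **(I)** $\partial_tR_t(\theta)\le d\,(c_t+6\varepsilon)$;
- **(II)** $\nabla^2F_t(\theta)$ has at least $\delta d/4$ eigenvalues at most $-2\varepsilon$.

We have $\partial_tR_t=d\lambda_t(\partial_tP_t-KP_t)$. If $P_t(\theta)\ge P_*$, then Lemma 8(i) gives $\partial_tR_t\le-d\lambda_t\le-d\bar\kappa$, so (I) holds.

Otherwise (11) holds. Take $D$ from (5) and $m$ from Step 1; they satisfy the bounds required in (∗). By (6) and $K\ge A/2$,

$$\tfrac1d\,\partial_tR_t(\theta)\le-\tfrac v2\sum_im_iD_{ii}\le c_t+\varepsilon-\tfrac v2\,\ell(D,m).$$

If $\ell(D,m)\ge-5\varepsilon$, this gives (I). If not, then by (∗) the matrix $\nabla^2L(\theta)+D$ has at least $\delta d/2$ eigenvalues at most $-3\varepsilon$. The remaining term $\lambda_t\Gamma$ in (5) has at most $4\lambda/\varepsilon$ eigenvalues above $\varepsilon$. So (II) holds for large $d$.

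**Step 4: one stage.** Choose $\beta\ge B$ so that all $R_t$ are $\beta$-regular, and set $\eta=1/(2\beta)$. Take $k$ and $s_0$ from Lemma 12, with $\delta/4$ in place of $\delta$ and with $C_0=\beta(4\lambda+\bar\kappa)/\varepsilon$. Let $\tau=T/N$ and $s^2=\varepsilon\tau/\beta$. Choose $N$ so large that $s\le s_0$ and that $\nabla^2R_t$ changes by at most $\varepsilon$ in operator norm over any time interval of length $\tau$.

Condition on $\theta_{n-1}$, and let $I_n=[(n-1)\tau,n\tau]$. We claim that

$$\mathbb E[F_{n\tau}(\theta_n)\mid\theta_{n-1}]-F_{(n-1)\tau}(\theta_{n-1})\le d\int_{I_n}(c_t+7\varepsilon)\,dt. \tag{13}$$

If (I) holds at $\theta_{n-1}$ for almost every $t\in I_n$, integrate it and apply Lemma 12(i).

Otherwise (II) holds at some $t\in I_n$. Then $\nabla^2F_{n\tau}(\theta_{n-1})$ has at least $\delta d/4$ eigenvalues at most $-\varepsilon$. We always have $\partial_tR_t\le4\lambda d$. So by Lemma 12(ii), the left side of (13) is at most $4\lambda\tau d-C_0s^2d=-\bar\kappa\tau d$. This proves (13) in both cases.

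**Step 5: conclusion.** Sum (13) over $n$, and use Lemma 1 and (12):

$$\mathbb EL(\hat\theta)\le L(\theta_0)+R_0(\theta_0)+d\,\big(\mathcal E(\mu)+8\varepsilon+6B\varepsilon\big).$$

The histogram of $\theta_0$ is supported in $[-2,2]$ and tends to $p_0$, so $R_0(\theta_0)=o(d)$. Take $\gamma\le\varepsilon$. Since $\theta_0$ and $w$ are ordered in the same way, $|\theta_0-w|=\sqrt d\,W_2(\mu_{\theta_0},\mu_w)\le3\varepsilon\sqrt d$ for large $d$. On $[-2,2]^d$ we have $|\nabla L|\le3B\sqrt d$. Hence $L(\theta_0)\le L(w)+9B\varepsilon d$, which completes the proof. ∎

For the variant with plain gradient steps, apply Lemma 12 with $f=F_t$ and $g=0$.

### C.3 Proof of Theorem 4

We first replace $\mathcal E$ by a smooth function of finitely many statistics, keeping its dynamic programming inequality. For a vector-valued function $\varphi$, write $\varphi(\mu)=\int\varphi\,d\mu$.

**Lemma 13.** *For every $\varepsilon>0$ there are $b>0$, an integer $n$, a map $\varphi:[-1-b,1+b]\to\mathbb R^n$ with Lipschitz second derivative, and $\Psi\in C_c^\infty(\mathbb R^n)$ such that:*

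*(i) $|\Psi(\varphi(\mu))-\mathcal E(\mu)|\le\varepsilon$ for all probability measures $\mu$ on $[-1,1]$;*

*(ii) $\kappa(\operatorname{Aff}(\mu,m)^2)+\nabla\Psi(\varphi(\mu))\cdot\varphi''(m)\ge-\varepsilon$ for all probability measures $\mu,m$ on $[-1-b,1+b]$.*

*Proof.* We take $b$ small, and then a mesh $\delta$ that is small in terms of $b$.

*The statistics.* Let $N_j$ and $C_j$ be the hat function and the cubic B-spline centered at $j\delta$. Each family is a nonnegative partition of unity, and

$$C_j''=\delta^{-2}(N_{j-1}-2N_j+N_{j+1}).$$

Use the $n$ indices $j$ with $|j\delta|\le1-2b$. With $c=1-10b$, set

$$\varphi_j(x)=(1-b)\,C_j(cx)+b/n.$$

For $|x|\le1+b$, the vector $\varphi(x)$ lies in the probability simplex, and its entries are at least $b/n$.

Let $\rho$ be a smooth density that is positive exactly on $(-b,b)$. For $u\in\mathbb R^n$, put $p[u]=\sum_ju_j\,\rho(\cdot-j\delta)$. For $u$ in the simplex, $p[u]$ is a density on $[-1,1]$. The function $V(u)=\mathcal E(p[u])$ is continuous there by Lemma 7.

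Given $m$, define the probability density

$$f=\sum_j\Big(\int N_j(cx)\,dm(x)\Big)\,\tilde\rho(\cdot-j\delta),\qquad\tilde\rho=\rho*(N_0/\delta).$$

We have $\tilde\rho''=\delta^{-2}(\rho(\cdot-\delta)-2\rho+\rho(\cdot+\delta))$. Summation by parts therefore gives the exact identity

$$p[\varphi''(m)]=\vartheta f'',\qquad\vartheta=(1-b)c^2. \tag{14}$$

*Affinities.* Let $u$ be a point of the simplex within $b/(2n)$ of $\varphi(\mu)$ in sup norm. Then $p[u]\ge(1-b)\bar p$, where

$$\bar p=\sum_j\Big(\int C_j(cx)\,d\mu(x)\Big)\rho(\cdot-j\delta).$$

Consider the Markov kernel $x\mapsto\rho(\cdot-cx)$. In $L^1$, the densities $\bar p$ and $f$ are within $2\delta\|\rho'\|_{L^1}$ of the images of $\mu$ and $m$ under this kernel. By Section 2.3,

$$\operatorname{Aff}(p[u],f)\ge\sqrt{1-b}\,\Big(\operatorname{Aff}(\mu,m)-2\sqrt{2\delta\|\rho'\|_{L^1}}\Big).$$

So for small $b$ and $\delta$, uniformly in $\mu$, $m$ and $u$,

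$$\vartheta\,\kappa(\operatorname{Aff}(p[u],f)^2)\le\kappa(\operatorname{Aff}(\mu,m)^2)+\varepsilon. \tag{15}$$

*Dynamic programming.* Now let $u$ be within $b/(4n)$ of $\varphi(\mu)$, and put $u_t=u+\frac t2\varphi''(m)$. The entries of $\varphi''(m)$ sum to zero. So for small $t\ge0$, the point $u_t$ stays in the simplex and within $b/(2n)$ of $\varphi(\mu)$. In particular, $p[u_t]$ is bounded below on $[-1+2b,1-2b]$, which contains the support of $f$ in its interior.

The function $\vartheta f/p[u_t]$ is thus smooth, nonnegative and compactly supported in $(-1,1)$. Its square root $\sigma(t,\cdot)$ is Lipschitz, uniformly for small $t$. By (14), $p[u_t]$ solves the Fokker–Planck equation of $dX=\sigma(t,X)\,dW$. For bounded Lipschitz $\sigma$, this equation has a unique probability solution with given initial law [Fig08]. So the diffusion started from $p[u]$ has marginals $p[u_t]$.

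Run this diffusion up to time $t$, and then continue with a nearly optimal rounding martingale from $p[u_t]$. During the first phase $\mathbb E\sigma^2=\vartheta$, and equality holds in (3). With (15), we obtain

$$V(u)\le V\big(u+\tfrac t2\varphi''(m)\big)+\tfrac t2\big(\kappa(\operatorname{Aff}(\mu,m)^2)+\varepsilon\big). \tag{16}$$

*Smoothing.* Mollify $V$ within the hyperplane of the simplex, at a radius below $b/(4n)$. The result is smooth near the part of the simplex where all entries are at least $b/n$. Extend it from a neighborhood of that part to $\Psi\in C_c^\infty(\mathbb R^n)$. Averaging (16) against the mollifier and letting $t\downarrow0$ gives (ii).

If $\mu$ is supported on $[-1,1]$, then every $p[u]$ in this average is within $O(\sqrt b)$ of $\mu$ in $W_2$. So Lemma 7 gives (i) for small $b$. ∎

**The hard loss.** Let $\chi:\mathbb R\to[-1-b,1+b]$ be smooth, with compactly supported derivative, and equal to the identity on $[-1-\frac b2,1+\frac b2]$. Let $\xi$ be smooth and convex, with $\xi=0$ on $[-1,1]$ and $\xi''(x)=1$ for $|x|\ge1+\frac b2$. Let $\mu'$ be the histogram of $(\chi(\theta_i))_i$. For a large constant $C$, define

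$$L_d(\theta)=-d\,\Psi(\varphi(\mu'))-C\sum_i\xi(\theta_i)-\varepsilon|\theta|^2.$$

The matrix $-\nabla^2L_d(\theta)$ is the sum of two terms, with the derivatives of $\Psi$ evaluated at $\varphi(\mu')$:

- a diagonal matrix with entries $\nabla\Psi\cdot(\varphi\circ\chi)''(\theta_i)+C\xi''(\theta_i)+2\varepsilon$;
- a matrix of rank at most $n$, with entries $\frac1d(\varphi\circ\chi)'(\theta_i)^\top\,\nabla^2\Psi\;(\varphi\circ\chi)'(\theta_j)$.

All functions appearing here are bounded and Lipschitz, and $\varphi(\mu')$ is $O(d^{-1/2})$-Lipschitz in $\theta$. The entries of $\nabla L_d(0)$ are bounded as well. Hence $L_d$ is $B$-regular for some $B$ independent of $d$.

Let $D$ be diagonal with $D_{ii}=\nabla\Psi\cdot\varphi''(\chi(\theta_i))+\varepsilon$. Its norm is bounded independently of $d$ and $\theta$. We have $(\varphi\circ\chi)''=\varphi''\circ\chi$ on $[-1-\frac b2,1+\frac b2]$, and $\xi''=1$ elsewhere. So for large $C$,

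$$\nabla^2L_d(\theta)\preceq_n-D-\varepsilon I.$$

Let $m$ be any probability vector, and let $m'$ be its image under $i\mapsto\chi(\theta_i)$. Then $\alpha(m)\le\operatorname{Aff}(\mu',m')^2$. Since $\kappa$ is nonincreasing, Lemma 13(ii) gives $\ell(D,m)\ge0$. On the event of Lemma 11, we conclude that $\nabla^2L_d(\theta)\preceq_{n+r}H_d$ for all $\theta$.

It remains to compare values. For $x\in Q^d$, Lemmas 7 and 13(i) give $L_d(x)\ge-2\varepsilon d$. For $w\in[-1,1]^d$, Lemma 13(i) gives $L_d(w)\le-d(\mathcal E(\mu_w)-\varepsilon)$. Therefore

$$\min_{Q^d}L_d-L_d(w)\ge d\,(\mathcal E(\mu_w)-3\varepsilon).$$

Rescaling $\varepsilon$ proves the theorem. ∎

### C.4 Proof of Proposition 3

Run a standard Brownian motion from $\mu$ until it hits $Q$. Let $u(t)$ be the probability that it is still moving at time $t$. Then

$$J=\frac12\int_0^\infty u(t)\,\kappa(u(t))\,dt,\qquad\int_0^\infty u(t)\,dt=v(\mu).$$

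This gives the first bound. If $\nu$ is not a point mass, the strict inequality between harmonic and arithmetic means in (1) gives $\kappa(\alpha)<\kappa(0)$ for $\alpha>0$. The bound is then strict when $v(\mu)>0$.

From any starting point the expected hitting time is at most $\Delta^2/4$, so $u(t+\Delta^2/2)\le u(t)/2$. Hence

$$J\le\frac{\Delta^2}4\sum_{j\ge0}2^{-j}\kappa(2^{-j-1})_+\le\Delta^2\int_0^1\kappa(\alpha)_+\,d\alpha.$$

Finally, let $\nu$ be supported on $[0,\infty)$. If $\nu(\{0\})=0$, the last claim follows from $\kappa\le\kappa(0)$. Otherwise $G_\nu(z)\ge\nu(\{0\})/|z|$ for $z<0$. By (1), $\kappa(\alpha)\le0$ for $\alpha\ge\nu((0,\infty))$, and the claim follows again. ∎

### C.5 Proof of Proposition 6

The Hessian is $\mathbf 1\mathbf 1^\top/d$, which has rank one and norm one. So $L\in\mathcal L(0,1,1)$. For $\nu=\delta_0$ we have $\kappa=0$, and hence $\mathcal E=0$.

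Write $\bar\theta$ and $\bar w$ for the means of the entries. We show that the iteration preserves

$$\max_i\theta_i\le1,\qquad\bar\theta\ge\bar w,\qquad\max_i\theta_i-\min_i\theta_i\le0.2.$$

These conditions hold at $w$, and they force all entries into $[0.2,1]$.

A gradient step subtracts $\eta(\bar\theta-\bar w)$ from every entry, which preserves the conditions when $\eta\le1$. On $(0,1]$, the two prox maps have the forms $x\mapsto\min\{x+c,1\}$ and $x\mapsto(x+c)/(1+c)$ with $c\ge0$. Both are 1-Lipschitz and send $x$ into $[x,1]$, so they preserve the conditions too.

Thus every iterate has $\mathsf q(\theta)=\mathbf 1$, and $L(\mathbf 1)-L(w)=\frac d2(1-\bar w)^2\ge0.08\,d$. ∎
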